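# Probing the Capacity of a Coded Multicast with Short Headers: A Tradeoff Between Accuracy and Depth

Claude

*Autonomous unpublished manuscript*

***Abstract*— A destination in a network coding system can read its min-cut from the rank of the coding vectors it receives, provided that these vectors are at least as long as the min-cut. We ask whether a much shorter header can give a rough estimate instead. The network is acyclic, each node knows the rates of its own links only, and headers travel only forward. Up to logarithmic factors, we determine the worst-case header length needed to tell a min-cut of at most $k$ from one of at least $H=\alpha k$. It is $1+k/\alpha^{1/L}$, where $L$ bounds the number of mixing nodes on a path. The lower bound covers arbitrary randomized nonlinear schemes and holds on a known graph with $H^{O(1)}$ links.**

In particular, there are networks of size polynomial in $k$ and of sublogarithmic depth on which telling $k$ from $k^{100}$ takes $\Omega(k/\log^3k)$ bits per packet, although the rank tells $k$ from $k+1$ with $O(k\log k)$ bits. The restriction to forward traffic matters. If the destination can report to the source free of charge between generations, a number of header bits polynomial in $L$ and in the logarithm of the network size gives the min-cut within a factor $L+1$.

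***Index Terms*— Multicast, network coding, capacity estimation, min-cut, header overhead, communication complexity.**

## I. Introduction

Let a source $s$ multicast to a set $T$ of destinations over a directed acyclic graph $G=(V,E)$ of lossless links. In each generation, link $vw$ carries $g_{vw}$ packets. Write $\rho_{s,t}(\boldsymbol g)$ for the minimum $s$–$t$ cut under this allocation. With network coding, the attainable multicast rate is $\min_{t\in T}\rho_{s,t}(\boldsymbol g)$ [1], and random mixing with coding vectors in the packet headers comes close to it [2], [3].

Wu and Kung [4] gave a distributed algorithm that adapts $\boldsymbol g$ to maximize a net utility. The current allocation is scattered over the nodes, so the system has to find out what rate it supports. For this they use a *rank probe* ([4, Sec. II-C], see also [5]). The coding vectors are given a length $h$ somewhat above the expected capacity, and each destination computes the rank of those it receives. With high probability, this rank is

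$$\min\{h,\ \rho_{s,t}(\boldsymbol g)\}. \tag{1}$$

The probe needs one generation and no backward traffic inside the network. However, it says nothing about how far the capacity lies above $h$. It suits a slowly varying allocation, but not one that may have changed by orders of magnitude.

Many quantities that are expensive to count exactly can be estimated from a sketch of logarithmic length. This suggests our question. *Can a short header tell a destination roughly how large its min-cut is?* Specifically, given integers $1\le k<H$, how many header bits per packet does $t$ need in order to distinguish

$$\rho_{s,t}(\boldsymbol g)\le k\qquad\text{from}\qquad \rho_{s,t}(\boldsymbol g)\ge H\,? \tag{2}$$

We call $\alpha\triangleq H/k$ the *gap*. Logarithms are to base 2.

### A. Overview of results

*1) Thinning the rank probe:* A *mixing node* is a node other than $s$ that receives at least two packets. The *mixing depth* is the largest number of mixing nodes in the interior of an $s$–$t$ path whose links all carry packets. For mixing depth at most $L$ and network size $n$, a randomly thinned rank probe solves (2) with

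$$O\big((1+k\alpha^{-1/L})\log n\big) \tag{3}$$

bits (Theorem 1).

*2) A matching lower bound:* Our main result is that no forward-only scheme does much better in the worst case. For all $1\le k<H$ with $H\ge16$ and all $L\ge1$, there is a graph with $H^{O(1)}$ links and mixing depth at most $L$ on which (2) requires

$$\Omega\big(k\alpha^{-1/L}/\log^3H\big)-\log H \tag{4}$$

bits (Theorem 2 and Corollary 1). The nodes may know the graph, share randomness, and compute arbitrary functions. All that is hidden from a node is the allocation on links not incident to it.

For example, take $H=k^2$. Up to logarithmic factors, the header length is $1$ at depth one, $k^{1/2}$ at depth two, and $k^{2/3}$ at depth three. From depth $\log H/\log\log H$ on, it is $k$. At that point the gap no longer helps, and the probe of [4] is optimal up to logarithmic factors.

*3) Method:* We let the nodes of a layer take most of their inputs from a small common pool, which they cannot tell from their other inputs. We prove that the distribution of a node's $\ell$-bit output is then a very smooth function of the fraction of inputs taken from outside the pool. Hence a layer in which most nodes have a few private inputs can be imitated by a layer in which a few nodes have many and the rest have none. The second layer has a smaller cut. When the step is repeated over $L$ layers, the reductions in the cut multiply, whereas the sizes of the pools only add.

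*4) Extension to end-to-end feedback:* Suppose that $t$ can send uncharged reports to $s$ while $\boldsymbol g$ stays fixed. Then $O(L^2\log^2n)$ generations with $O(L\log n)$-bit headers give $\rho_{s,t}(\boldsymbol g)$ within a factor $L+1$ (Theorem 3).

### B. Related works

Formula (1) rests on the analysis of random linear coding by Ho et al. [2]. Cheung, Lau and Leung [6] used the same principle in centralized connectivity algorithms. The cost of coding vectors has been studied in noncoherent network coding [7], [8]. There the relays are taken to be linear, and the aim is to deliver a message. Here the relays are arbitrary, and the aim is to learn one bit about the network. We know of no earlier lower bound for this task.

The closest work concerns bipartite matching, which corresponds to a single layer of mixing nodes. Dobzinski, Nisan and Oren [9] proved that *finding* a large matching from simultaneous messages requires long messages. The idea of hiding private inputs in a common pool is theirs. Their hard instances contain a large matching with high probability, so they do not address its *size*.

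Assadi, Khanna and Li [10] studied size estimation. For dynamic streams on $m$ vertices and approximation factor $\alpha$, they proved space bounds of $\tilde O(m^2/\alpha^4)$ and $\Omega(m/\alpha^2)$. Theorem 1 is a multilayer version of their approach of subsampling before testing. In their lower bounds the edges at one vertex are split among several players, whereas our nodes see all their incoming links. Moreover, by (3), a single layer becomes easy once $\alpha\ge k$. Thus (4) cannot be obtained from matching instances alone.

Several of our tools have precedents. Moment matching is the standard route to lower bounds for support size estimation [11], [12]. Interpolation at the squares appears in Špalek's dual polynomial for OR [13]. Tensorized $L_p$ inequalities were used to limit short messages by Gavinsky et al. [14], and our inequality is proved from the uniform convexity of $|z|^p$, in the spirit of [15]. The new ingredients are the bound in Lemma 3(ii) and the recursion of Section III-C.

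## II. The Model and the Thinned Rank Probe

We regard the packets of one generation as the edges of a multigraph. By Menger's theorem, $\rho\triangleq\rho_{s,t}(\boldsymbol g)$ is the largest number of packet-disjoint $s$–$t$ paths. It is also the smallest size of a set of packets meeting all $s$–$t$ paths. We make the following assumptions.

**A1:** $G$ is acyclic and has at most $n$ links, where $n\ge2$. The allocation $\boldsymbol g$ is a nonnegative integer vector with at most $n$ packets in total and mixing depth at most $L$, where $L\ge1$.

**A2:** Every node knows $G,s,t,k,H,L,n$, a common random string, and the entries of $\boldsymbol g$ on its incident links. It writes an $\ell$-bit header on each outgoing packet. Each header is an arbitrary function of this knowledge and of the headers on the node's incoming packets.

**Definition 1 (Test):** A *$(k,H)$-test* is a scheme as in A2 in which $t$ answers "high" or "low". For every admissible $\boldsymbol g$, the answer must be "high" with probability at least $2/3$ if $\rho\ge H$, and with probability at most $1/3$ if $\rho\le k$.

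**Remark:** The header includes every packet bit that the test uses. If $\boldsymbol g$ is fixed and nothing travels backward, the headers of several generations can be concatenated into one. Our lower bound then applies to their total length.

### A. Primary packets and rank

Call a packet *primary* if it is sent by $s$ or by a mixing node. An $s$–$t$ path contains at most $L+1$ primary packets.

**Lemma 1 (Primary packets):** Some set of $\rho$ primary packets meets all $s$–$t$ paths. Two $s$–$t$ paths that share a packet share a primary packet.

*Proof:* Let $e$ lie on an $s$–$t$ path. If $e$ is not primary, its sender receives exactly one packet, and every $s$–$t$ path through $e$ uses that packet. Continuing backward, we reach a primary packet that lies on every $s$–$t$ path through $e$. Both claims follow. ■

Fix a field of size $Q$ with $10n^2\le Q<20n^2$. In the *rank probe of length $h$*, the source puts an independent uniform vector of length $h$ on each of its packets. Every other node puts on each of its packets an independent random linear combination of its incoming vectors. The next lemma is standard [2].

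**Lemma 2 (Rank probe):** The vectors received by $t$ have rank at most $\min\{h,\rho\}$, with equality with probability at least $9/10$.

*Proof:* The vectors on a minimum cut span those received by $t$, which gives the upper bound. Now take $r=\min\{h,\rho\}$ disjoint paths, and form the determinant of the first $r$ coordinates of the vectors on their last packets. This is a polynomial of degree at most $n^2$ in the random choices. It equals 1 when the $i$th unit vector is routed along the $i$th path. By the Schwartz–Zippel lemma, it vanishes with probability at most $n^2/Q$. ■

### B. Thinning

**Algorithm 1 (Thinned rank probe):** Let

$$\sigma\triangleq\min\big\{1,\ \max\{(44/\alpha)^{1/L},\,1/k\}\big\}.$$

1. Set $h=k+1$ if $\sigma=1$, and $h=\lceil10\sigma k\rceil$ otherwise.
2. Run the rank probe of length $h$. Each primary packet independently keeps its vector with probability $\sigma$, and otherwise carries the zero vector.
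3. The destination answers "high" if and only if the rank is $h$.

The relay operations do not depend on $t$, so the same header can serve all destinations.

**Theorem 1 (Upper bound):** Under A1 and A2, Algorithm 1 is a $(k,H)$-test with $\ell=O((1+k\alpha^{-1/L})\log n)$.

*Proof:* We have $1\le\sigma k\le1+44k\alpha^{-1/L}$ and $h\le11\sigma k$, which gives the header length. If $\sigma=1$, correctness follows from Lemma 2.

Let $\sigma<1$. Zeroing a packet amounts to deleting it, so Lemma 2 applies with the min-cut $\rho'$ of the surviving packets. If $\rho\le k$, Lemma 1 gives $\mathbb E\rho'\le\sigma k$. Hence $\Pr(\rho'\ge h)\le1/10$.

If $\rho\ge H$, fix $H$ disjoint paths. They survive independently, each with probability at least $\sigma^{L+1}$. The number $X$ of survivors satisfies $\mathbb EX\ge44\sigma k\ge\max\{4h,44\}$. By Chebyshev's inequality, $\Pr(X<h)\le16/(9\,\mathbb EX)<1/20$. The error probability is therefore at most $1/20+1/10$. ■

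## III. The Lower Bound

Let $L_0\triangleq\lceil\log H/\log\log H\rceil$. For $H\ge16$ we have $L_0\le\frac12\log H+1\le\log H$.

**Theorem 2 (Lower bound):** There are absolute constants $c,C>0$ with the following property. Let $1\le k<H$, $H\ge16$ and $1\le L\le L_0$. There is an acyclic graph with at most $H^C$ links on which every $\boldsymbol g\in\{0,1\}^E$ has mixing depth at most $L$, and on which every $(k,H)$-test for these allocations has header length at least

$$\frac{c\,k}{\alpha^{1/L}\,L\log H}-\log H. \tag{5}$$

**Corollary 1 (The tradeoff):** Let $1\le k<H$, $H\ge16$, $L\ge1$ and $n\ge H^C$. Let $\ell^*$ be the least header length for which every graph has a $(k,H)$-test under A1 and A2. Then

$$\frac{c\,k\alpha^{-1/L}}{\log^3H}-\log H\ \le\ \ell^*\ \le\ O\big((1+k\alpha^{-1/L})\log n\big). \tag{6}$$

If $L\ge L_0$, then $\ell^*\ge ck/\log^3H-\log H$.

*Proof:* The upper bound is Theorem 1. For $L\le L_0$, use (5) and $L\le\log H$. For $L\ge L_0$, apply Theorem 2 at depth $L_0$, and note that $\alpha^{1/L_0}\le H^{1/L_0}\le\log H$. ■

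The rest of this section proves Theorem 2. We do not optimize the constants.

### A. The network

Set

$$q\triangleq\lceil\log H\rceil+5,\qquad \beta\triangleq\big\lceil(800\alpha)^{1/L}\big\rceil,\qquad b\triangleq15\beta q^2,$$

$$K\triangleq1000Hb^L,\qquad N\triangleq50K^2. \tag{7}$$

Then $q\le3\log H$ and $2\le\beta\le2(800\alpha)^{1/L}$. Hence $b^L\le800H(30q^2)^{L}$. Since $L\le L_0$, this gives $N=H^{O(1)}$.

For each *level* $j\in\{0,\dots,L\}$ and *label* $u\in\{1,\dots,N\}$, the graph has a link $e_{j,u}$. The links of level 0 all leave $s$. Otherwise these links have distinct endpoints.

For $j<L$ and all labels $u,v$, join the head of $e_{j,u}$ to the tail of $e_{j+1,v}$ by a two-link path through a new relay node. Join the head of each $e_{L,u}$ to $t$ in the same way. The graph has $O(LN^2)=H^{O(1)}$ links. Apart from $t$, only the tails of the links $e_{j,u}$ with $j\ge1$ can be mixing nodes, so the mixing depth is at most $L$.

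The link leaving a relay is called a *switch*. We use only allocations in which each switch carries 0 or 1 packet and every other link carries 1.

Fix a scheme and its random string, and call the header on $e_{j,u}$ the *word* of $(j,u)$. The head of $e_{j,u}$ sees the same local rates in all our allocations. Thus the header on an active switch is a fixed function of the word that feeds it. Consequently:

- The word of $(0,u)$ depends only on $u$.
- The word of $(j+1,v)$ is a function of $j$, $v$, and the labels and words of the level-$j$ links switched to it.
- The answer of $t$ is a function of the labels and words of the level-$L$ links switched to it.

We use nothing else about the scheme.

### B. What one word reveals

Fix an integer $\ell\ge2q$, and put

$$\tau\triangleq\frac1{1800\,q\ell},\qquad x_i\triangleq i^2\tau,\qquad \lambda_i(\theta)\triangleq\prod_{\substack{0\le m\le q\\ m\ne i}}\frac{\theta-x_m}{x_i-x_m}\qquad(0\le i\le q). \tag{8}$$

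The $\lambda_i$ are the Lagrange interpolation weights.

Let $\mu$ be a distribution on a finite set $\Omega$, and let $\perp$ be an extra symbol. Let $F$ be any randomized map from $(\Omega\cup\{\perp\})^d$ to $\{0,1\}^\ell$. Given a *pool* $\boldsymbol a\in\Omega^d$ and $\theta\in[0,1]$, feed $F$ with independent inputs, of which the $i$th is

$$\begin{cases}\perp&\text{with probability }1/2,\\ a_i&\text{with probability }(1-\theta)/2,\\ \text{a new sample from }\mu&\text{with probability }\theta/2.\end{cases} \tag{9}$$

Denote the output distribution by $P_\theta^{\boldsymbol a}$.

**Lemma 3 (Interpolation of short messages):** Let $0<\theta<\tau$ and $\lambda_i=\lambda_i(\theta)$.

(i) $\sum_i\lambda_i=1$, $\lambda_0>0$, $\lambda_1>0$, and $\sum_{i\ge1}|\lambda_i|\le4\theta/\tau$.

(ii) For every $d$, $\mu$ and $F$,

$$\mathbb E_{\boldsymbol a\sim\mu^d}\Big\|P_\theta^{\boldsymbol a}-\sum_{i=0}^q\lambda_iP_{x_i}^{\boldsymbol a}\Big\|_1\le4^{-q}. \tag{10}$$

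**Remark:** The bound does not depend on $d$, so the expected number of new samples may be large. It holds against an observer who knows the pool. What matters is that $F$ itself does not depend on the pool.

*Proof:* See the Appendix. ■

### C. Two random allocations

Consider a $(k,H)$-test with header length $\ell_0$, and pad its headers to length $\ell\triangleq\max\{\ell_0,2q\}$. Set

$$d\triangleq24\beta/\tau=43200\,\beta q\ell,\qquad\eta\triangleq3/d.$$

We will derive a contradiction from the hypothesis

$$2Ld\le k. \tag{11}$$

The allocations are assembled from *items*. Each item has a level and an independent uniform label in $\{1,\dots,N\}$. An item of level $j+1$ also has $d$ *ports*, each of which is either empty or attached to an item of level $j$. A *recipe* is a random procedure that creates a new item, possibly by calling other recipes. Different calls use independent randomness.

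For each level $j$ we define a number $\pi_j\in(0,1]$ and three recipes $\mathsf Y_j,\mathsf D_j,\mathsf R_j$. Informally, a $\mathsf Y_j$ item is likely to have a private path from the source, a $\mathsf D_j$ item depends only on pools, and $\mathsf R_j$ items are rare. A convex combination of recipes means that one of them is chosen at random with the given probabilities. We write

$$\mathsf X_j\triangleq(1-\pi_j)\mathsf D_j+\pi_j\mathsf R_j. \tag{12}$$

The aim is to make $\mathsf X_j$ imitate $\mathsf Y_j$ with $\pi_j$ small.

At level 0, let $\pi_0=1$, and let $\mathsf Y_0$ and $\mathsf R_0$ simply create a level-0 item. The recipe $\mathsf D_0$ is never called.

Suppose that level $j<L$ has been defined. Call $\mathsf R_j$ exactly $d$ times. The resulting items form the *level-$j$ pool*, which is created once and shared by all later calls. Next define two auxiliary recipes of level $j+1$. Each fills the ports independently, treating port $i$ according to the following probabilities.

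| Recipe | $i$th pool item | new $\mathsf Y_j$ item | new $\mathsf R_j$ item | new $\mathsf D_j$ item | empty |
|---|---|---|---|---|---|
| $\mathsf B_{j+1}$ | $\frac12-\eta\pi_j$ | $\eta$ | $0$ | $0$ | $\frac12-\eta(1-\pi_j)$ |
| $\mathsf C_{j+1}(\theta)$ | $\frac{1-\theta}2$ | $0$ | $\frac\theta2$ | $\eta(1-\pi_j)$ | $\frac12-\eta(1-\pi_j)$ |

Replacing the calls to $\mathsf Y_j$ in $\mathsf B_{j+1}$ by calls to $\mathsf X_j$ gives exactly $\mathsf C_{j+1}(\theta_j)$, where

$$\theta_j\triangleq2\eta\pi_j=\frac{\pi_j\tau}{4\beta}\in(0,\tau). \tag{13}$$

Let $\lambda_i=\lambda_i(\theta_j)$ have positive part $\lambda_i^+$ and negative part $\lambda_i^-$. Put $Z\triangleq1+\sum_i\lambda_i^-=\sum_i\lambda_i^+$, and define

$$\mathsf Y_{j+1}\triangleq\frac1Z\Big(\mathsf B_{j+1}+\sum_{i\ge1}\lambda_i^-\,\mathsf C_{j+1}(x_i)\Big),\qquad \mathsf D_{j+1}\triangleq\mathsf C_{j+1}(0),$$

$$\pi_{j+1}\triangleq\frac1Z\sum_{i\ge1}\lambda_i^+,\qquad \mathsf R_{j+1}\triangleq\frac1{Z\pi_{j+1}}\sum_{i\ge1}\lambda_i^+\,\mathsf C_{j+1}(x_i). \tag{14}$$

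Thus $\mathsf X_{j+1}=Z^{-1}\sum_{i\ge0}\lambda_i^+\mathsf C_{j+1}(x_i)$. Lemma 3(i) and (13) give

$$1\le Z\le1+1/\beta\le3/2,\qquad0<\pi_{j+1}\le\pi_j/\beta. \tag{15}$$

In the *high experiment*, we create the pools and then call $\mathsf Y_L$ exactly $4H$ times. In the *low experiment*, we call $\mathsf X_L$ instead. The $4H$ resulting items are the *top items*.

An outcome is *proper* if all its items have distinct labels. A proper outcome defines an allocation as follows. Identify an item of level $j$ and label $u$ with $e_{j,u}$. Turn on the switches that correspond to attached ports, and those from the top items to $t$. Turn off all other switches. Neither experiment depends on the random string of the scheme.

### D. The destination sees almost the same thing

Fix the random string. Assign a word to every item, level by level, using the functions of Section III-A. To cover improper outcomes, use the zero word whenever two ports of an item show the same label. The *signal* of an item is the pair consisting of its label and its word.

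**Lemma 4 (Indistinguishability):** The distributions of the list of top signals in the two experiments are within total variation distance $1/100$.

*Proof:* Condition on the pools of levels below $j$, including all items created with them. Calls to a level-$j$ recipe $\mathsf A$ then give independent signals with a common distribution, which we denote by $[\mathsf A]$. Conditioning on higher pools as well does not change the distribution of a new call. Put

$$\delta_j\triangleq\mathbb E\,\big\|[\mathsf Y_j]-[\mathsf X_j]\big\|_1,$$

where the expectation is over the pools. Then $\delta_0=0$. By (14),

$$Z\big([\mathsf Y_{j+1}]-[\mathsf X_{j+1}]\big)=\Big([\mathsf B_{j+1}]-[\mathsf C_{j+1}(\theta_j)]\Big)+\Big([\mathsf C_{j+1}(\theta_j)]-\sum_{i=0}^q\lambda_i[\mathsf C_{j+1}(x_i)]\Big). \tag{16}$$

Consider the first difference. At each port, the two input distributions differ by $\eta([\mathsf Y_j]-[\mathsf X_j])$. The ports are independent given the pools, so this difference has expected norm at most $d\eta\delta_j=3\delta_j$.

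For the second difference, fix the pools below level $j$ and the label of the new item. Let $\mu=[\mathsf R_j]$. The signals of the level-$j$ pool then form a sample $\boldsymbol a\sim\mu^d$.

Define $F$ as follows. Replace each input $\perp$, independently, by a sample from $[\mathsf D_j]$ with probability $2\eta(1-\pi_j)$, and by an empty port otherwise. Then compute the word. This map does not depend on $\boldsymbol a$, and the word of a $\mathsf C_{j+1}(\theta)$ item has distribution $P_\theta^{\boldsymbol a}$. Apply (10), and average over the label and the lower pools. The second difference has expected norm at most $4^{-q}$.

Since $Z\ge1$, we obtain $\delta_{j+1}\le3\delta_j+4^{-q}$, and so $\delta_L\le3^L4^{-q}/2$. The $4H$ top signals are independent given the pools. Using $3^L\le3H$ and $4^q\ge1024H^2$, the total variation distance is at most

$$4H\cdot\delta_L/2\le H3^L4^{-q}\le3/1024.\qquad■$$

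### E. The cuts are far apart

**Lemma 5 (Cuts):** Assume (11). With probability at least $0.97$, the high experiment is proper and has $\rho\ge H$. With probability at least $0.97$, the low experiment is proper and has $\rho\le k$.

*Proof:* *Properness.* Under every recipe that is called, the expected number of ports attached to new items is at most

$$d(x_q/2+\eta)=12\beta q^2+3\le b.$$

One call therefore creates at most $1+b+\dots+b^L\le2b^L$ items in expectation. The pools and top items need $Ld+4H\le5H$ calls. By Markov's inequality, there are more than $K$ items with probability at most $1/100$. The labels are independent of the attachments. So when there are at most $K$ items, a label repeats with probability at most $K^2/(2N)=1/100$.

*The high experiment.* Call an item *fed* if it has level 0, or if one of its ports is attached to a fed item newly created for that port. We claim that a $\mathsf Y_j$ item is fed with probability at least $1/2$. This is clear for $j=0$. By (15), $\mathsf Y_{j+1}$ chooses $\mathsf B_{j+1}$ with probability at least $2/3$. In that case, by induction, the item fails to be fed with probability at most $(1-\eta/2)^d\le e^{-3/2}<1/4$. This proves the claim.

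Whether a top item is fed depends only on the randomness of its own call. By Hoeffding's inequality, fewer than $H$ top items are fed with probability at most $e^{-H/2}<1/100$. In a proper outcome, each fed top item gives an $s$–$t$ path that uses only items created during its own call. These paths are disjoint, so $\rho\ge H$.

*The low experiment.* A $\mathsf D_{j+1}$ item is attached only to pool items and to $\mathsf D_j$ items, and a $\mathsf D_1$ item is attached only to pool items. Hence, in a proper outcome, every $s$–$t$ path uses a pool item or a top item made by $\mathsf R_L$.

There are $Ld\le k/2$ pool items. By (15) and (7), the expected number of top items made by $\mathsf R_L$ is

$$4H\pi_L\le4H\beta^{-L}\le k/200.$$

This number exceeds $k/2$ with probability at most $1/100$. Otherwise $\rho\le k$. ■

*Proof of Theorem 2:* Assume (11). Extend the decision rule of $t$ arbitrarily to lists with repeated labels. On a proper outcome, the words of the items are the headers that the scheme actually sends.

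By Lemma 5, the answer is "high" with probability at least $0.97\cdot\frac23>0.64$ in the high experiment. In the low experiment, this probability is at most $0.03+\frac13<0.37$. But Lemma 4 holds for every random string, so the two probabilities differ by at most $0.01$. Thus (11) is false, and

$$k<2Ld=86400\,L\beta q\ell.$$

Substituting $\beta\le1600\alpha^{1/L}$, $q\le3\log H$ and $\ell\le6(\ell_0+\log H)$ gives (5). ■

## IV. Extension to End-to-End Feedback

In [4], the destinations report their ranks to the source. We now allow longer reports on this return channel and do not charge for them. The allocation stays fixed, and the nodes keep their state between generations. Inside the network, all traffic still goes forward.

Interaction is known to help for matching [9]. The method below adapts the path counting and sampling of Lotker, Patt-Shamir and Pettie [16] so that no link is used backward.

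**Theorem 3 (Probing with feedback):** Assume A1 with $L\le n$, and extend A2 as just described. Using $O(L^2\log^2n)$ generations with $O(L\log n)$-bit headers, the destination can compute a number $\tilde\rho$ such that $\tilde\rho\le\rho\le(L+1)\tilde\rho$ with probability at least $2/3$.

*Proof:* A *chain* is the sequence of primary packets on an $s$–$t$ path. There are at most $n^{L+1}$ chains, and each can be written with $O(L\log n)$ bits. We construct a maximal family of disjoint chains and output its size $\tilde\rho$. Lemma 1 gives $\tilde\rho\le\rho$. The packets of the family meet every $s$–$t$ path, so $\rho\le(L+1)\tilde\rho$.

Non-mixing relays copy their incoming header, if any, to all outgoing packets. The *predecessors* of a packet sent by a mixing node are the primary packets whose headers reach that node directly or through such copies. A primary packet is *final* if its header reaches $t$ in this way. Packets on accepted chains are *retired*, and a chain is *live* if it contains no retired packet. A round with parameter $m$ takes two generations and has three steps.

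1. Each primary packet $f$ carries a count $\nu_f$. The count is 0 if $f$ is retired. Otherwise it is 1 if $s$ sends $f$, and the sum of the counts of the distinct predecessors if a mixing node does. If $\nu_f>0$, the packet also carries a *sample*. At $s$, the sample is $(f)$. A mixing node chooses a predecessor $f'$ with probability $\nu_{f'}/\nu_f$, independently for each $f$, and appends $f$ to the sample of $f'$.
2. Let $\gamma=1/(2(L+1)m)$. The destination marks each final packet $f$ independently with probability $\min\{1,\gamma\nu_f\}$. It accepts the sample of a marked packet if that sample is disjoint from the samples of all other marked packets.
3. The accepted chains are reported to $s$. In the next generation, each is forwarded in the headers of its own packets, which are thereby retired.

All headers that can affect $t$ fit in $O(L\log n)$ bits. Any other header that overflows is left blank.

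Let $m_f$ be the number of live chains through $f$. It never increases. Suppose that $m_f\le m$ for all $f$, so that $\gamma\nu_f\le1$ for every final $f$. The sample of $f$ is uniform among its $\nu_f$ possibilities. Hence each live chain $P$ is the sample of a marked packet with probability exactly $\gamma$.

Condition on this event. It fixes one mark and the choices made at the packets of $P$. Traced backward, the sample of any other final packet keeps its original distribution until it first meets $P$. The probability that some other marked sample meets $P$ is therefore at most $\gamma\sum_{f\in P}m_f\le1/2$.

So $P$ is accepted with probability at least $\gamma/2$. Accepted chains are disjoint, so a packet with $m_f>m/2$ is retired with probability at least $\gamma m_f/2\ge1/(8(L+1))$.

Let $J=\lceil(L+1)\log n\rceil$. For $m=2^J,2^{J-1},\dots,1$ in turn, run $\lceil8(L+1)\ln(3n(J+1))\rceil$ rounds. By a union bound over packets and stages, with probability at least $2/3$ every stage ends with $m_f\le m/2$ for all $f$. After the last stage no live chain remains, so the accepted family is maximal. ■

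For an illustration, take the network of Theorem 2 with $H=k^2$, $L=L_0$ and $k$ large. Without feedback, (2) needs $\Omega(k/\log^3k)$ header bits, summed over all generations. With feedback, testing whether $\tilde\rho>k$ needs a sum of only $O(\log^6k)$.

## V. Conclusion

For forward-only probing of acyclic networks with locally known rates, we have determined the worst-case header length up to logarithmic factors. A gap of $\alpha$ saves a factor of $\alpha^{1/L}$, and thinning the rank probe achieves this saving. At depth about $\log H/\log\log H$, a coarse estimate already costs nearly as much as the exact threshold test given by the rank. On shallow networks, end-to-end feedback removes this cost for gaps above $L+1$.

The lower bound is asymptotic and has large constants. Its hard allocations are worst-case ones, and we do not claim that they maximize any net utility. The exact logarithmic factors remain open, as does the number of feedback rounds needed to make short headers possible.

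## Appendix

### A. An inequality for one port

The next lemma says that averaging with a constant lowers the $p$th moment enough to absorb a small perturbation, even a complex one.

**Lemma 6 (One port):** Let $1<p\le2$ and $z_0\in\mathbb C$, and let $Y$ be a complex random variable with finitely many values. For every $\theta\in\mathbb C$ with $|\theta|\le(p-1)/200$,

$$\mathbb E\Big|\frac{z_0+(1-\theta)Y+\theta\,\mathbb EY}2\Big|^p\le\frac{|z_0|^p+\mathbb E|Y|^p}2. \tag{17}$$

*Proof:* Let $\Phi(z)=|z|^p$ on $\mathbb C=\mathbb R^2$. It is convex and continuously differentiable, with $|\nabla\Phi(z)|=p|z|^{p-1}$. At $z\ne0$, its Hessian has eigenvalues $p(p-1)|z|^{p-2}$ and $p|z|^{p-2}$.

Put $r=|z_0|$. For $x>0$ let

$$\phi(x)\triangleq x(r+x)^{p-2},\qquad\psi(x)\triangleq x\phi(x),$$

and let $\phi(0)=\psi(0)=0$. Then $\phi$ is nondecreasing, $\phi(2x)\le2\phi(x)$, and $\psi(2x)\le4\psi(x)$. The function $\psi$ is convex, since

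$$\psi''(x)=(r+x)^{p-4}\big(2r^2+4(p-1)rx+p(p-1)x^2\big).$$

Let $W=(z_0+Y)/2$, $\Delta=|W-z_0|$ and $W'=W+\theta(\mathbb EW-W)$. The left side of (17) is $\mathbb E\Phi(W')$.

*Step 1: The gain from averaging.* Suppose $\Delta>0$. For $\xi\in[-1,1]$, the point $W+\xi(W-z_0)$ runs from $z_0$ to $Y$ and has modulus at most $2(r+\Delta)$. Except at one point at most, the second derivative of $\Phi$ with respect to $\xi$ is therefore at least $p(p-1)\psi(\Delta)/2$. Hence

$$\frac{\Phi(z_0)+\Phi(Y)}2-\Phi(W)\ge\frac{p(p-1)}4\,\psi(\Delta). \tag{18}$$

This also holds when $\Delta=0$.

*Step 2: A gradient bound.* We claim that, with $x=|z-z_0|$,

$$|\nabla\Phi(z)-\nabla\Phi(z_0)|\le6p\,\phi(x). \tag{19}$$

If $0<x\le r/2$, every point between $z_0$ and $z$ has modulus at least $r/2\ge(r+x)/3$. The Hessian then bounds the left side by $3p\phi(x)$. If $x>r/2$, then $r+x<3x$, and the left side is at most $2p(r+x)^{p-1}\le6p\phi(x)$.

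*Step 3: The loss from the perturbation.* Let $S=\Delta+\mathbb E\Delta$. Then $|W'-W|\le|\theta|S$ and $|W'-z_0|\le2S$. By convexity, (19), and $\mathbb E(W'-W)=0$,

$$\begin{aligned}\mathbb E\Phi(W')-\mathbb E\Phi(W)&\le\mathbb E\big\langle\nabla\Phi(W')-\nabla\Phi(z_0),\,W'-W\big\rangle\\&\le6p|\theta|\,\mathbb E[\phi(2S)S]\le12p|\theta|\,\mathbb E\psi(S).\end{aligned}$$

Convexity of $\psi$ and its doubling bound give $\psi(S)\le2\psi(\Delta)+2\psi(\mathbb E\Delta)$. By Jensen's inequality, $\mathbb E\psi(S)\le4\,\mathbb E\psi(\Delta)$. The loss is thus at most $48p|\theta|\,\mathbb E\psi(\Delta)$. Since $48|\theta|\le(p-1)/4$, it does not exceed the expected gain in (18). ■

### B. Proof of Lemma 3

*(i)* The weights sum to 1 because interpolation is exact for constants. Put $\xi=\theta/\tau\in(0,1)$. Then $\lambda_0=\prod_{m=1}^q(1-\xi/m^2)>0$. For $i\ge1$,

$$\lambda_i=\frac\xi{i^2}\prod_{\substack{1\le m\le q\\ m\ne i}}\frac{m^2-\xi}{m^2-i^2},$$

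which is positive for $i=1$. Over the same range of $m$,

$$\prod m^2=\frac{(q!)^2}{i^2},\qquad\prod|m^2-i^2|=\frac{(q-i)!\,(q+i)!}{2i^2}.$$

Since $(q!)^2\le(q-i)!\,(q+i)!$, we get $|\lambda_i|\le2\xi/i^2$. Summing over $i\ge1$ gives at most $4\xi$.

*(ii)* We may assume that $\mu$ has full support. Choose $p$ with $1-1/p=q/\ell$. Then $1<p\le2$ and $p-1\ge q/\ell$. Put $\kappa\triangleq q/(200\ell)$, so that $x_q=\kappa/9$.

Let $\mu^+$ be the equal mixture of $\mu$ and the point mass at $\perp$. For $z\in\mathbb C$ and $f:\Omega\cup\{\perp\}\to\mathbb C$, define

$$(\mathcal S_zf)(a)\triangleq\tfrac12\big(f(\perp)+(1-z)f(a)+z\,\mathbb E_\mu f\big),\qquad a\in\Omega.$$

For $|z|\le\kappa$, Lemma 6 says that $\mathcal S_z$ is a contraction from $L_p(\mu^+)$ to $L_p(\mu)$. Apply it to one coordinate at a time, integrating the $p$th powers over the other coordinates. This shows that $\mathcal S_z^{\otimes d}$ is a contraction from $L_p((\mu^+)^d)$ to $L_p(\mu^d)$.

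For a word $y\in\{0,1\}^\ell$, let $F_y$ be the probability that $F$ outputs $y$, regarded as a function of the input. Then $0\le F_y\le1$ and $\sum_yF_y=1$. By (9),

$$P_z^{\boldsymbol a}(y)=(\mathcal S_z^{\otimes d}F_y)(\boldsymbol a)$$

for $z\in[0,1]$. The right side is a polynomial in $z$, and we use it to define $P_z^{\boldsymbol a}$ for complex $z$. For $|z|\le\kappa$,

$$\mathbb E_{\boldsymbol a}\|P_z^{\boldsymbol a}\|_1\le\sum_y\|\mathcal S_z^{\otimes d}F_y\|_{L_p}\le\sum_y\|F_y\|_{L_p}\le\sum_y(\mathbb EF_y)^{1/p}\le2^{\ell(1-1/p)}=2^q. \tag{20}$$

Here $\mathbb EF_y$ is taken under $(\mu^+)^d$, and the last inequality is Hölder's. This is the only place where the length of the output is used.

By Hermite's formula for the interpolation error,

$$P_\theta^{\boldsymbol a}-\sum_{i=0}^q\lambda_iP_{x_i}^{\boldsymbol a}=\frac1{2\pi\mathrm i}\oint_{|z|=\kappa}\Big(\prod_{i=0}^q\frac{\theta-x_i}{z-x_i}\Big)\frac{P_z^{\boldsymbol a}}{z-\theta}\,dz.$$

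The points $\theta,x_0,\dots,x_q$ all lie in $[0,\kappa/9]$. So each factor of the product has modulus at most $1/8$, and $|z-\theta|\ge8\kappa/9$. Take the $\ell_1$ norm, average over $\boldsymbol a$, and apply (20). The result is at most

$$\tfrac98\cdot8^{-(q+1)}\cdot2^q\le4^{-q}.\qquad■$$
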